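# How Short Can the Packets Be? The Efficiency of CSMA with Collisions on Bipartite Conflict Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang and Walrand showed that slotted CSMA with collisions approaches throughput-optimality if the links fix their attempt probabilities and lengthen their packets. In their model (saturated links, no hidden nodes), we ask how short the packets can be when the attempt probabilities are tuned as well. First, we describe exactly the rates that can be served on a forest when the mean transmission lengths are at most $T$. Second, we give a formula for the fraction of the capacity region that can be guaranteed on bipartite conflict graphs of maximum degree $\Delta$. For every $T$, it is the exact worst case over forests and, if a collision lasts one slot, over all bipartite graphs. For longer collisions, each bipartite graph meets the guarantee up to a graph-dependent error $O(T^{-2})$. For large $\Delta$, the formula gives a length of about $e\Delta/(2\epsilon)$ at a high load $1-\epsilon$, whereas fixed probabilities can require order $\epsilon^{-\Delta}$. Finally, adding one conflict to a bipartite graph with $K$ links and degree three can raise the required length to at least order $\epsilon^{-(K+3)/10}$, whatever the probabilities.

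## I. Introduction

Wireless links that interfere with each other must take turns, and a scheduling algorithm decides how. Maximal-weight scheduling [2] supports all arrival rates inside the capacity region, but it is centralized. Adaptive CSMA [3] supports the same rates with local decisions, provided that carrier sensing is instantaneous.

Jiang and Walrand [1] removed that assumption. In their model, time is slotted and conflicting links that start together collide. They derived a product-form distribution and showed that adjusting the transmission lengths, with the attempt probabilities fixed, reaches every strictly feasible rate vector. They also bounded the cost. At load $1-\epsilon$, the lengths are at most a power of $1/\epsilon$, with an exponent that depends on the network and the traffic pattern. Long packets cause long access delays, and [1] ends by asking whether the attempt probabilities can be adjusted along with the lengths.

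In this paper, we determine how much that freedom can gain on bipartite conflict graphs, which include the stars and square lattices discussed in [1]. There are four steps.

1. We prove two local inequalities between attempt rates, success rates and collision rates (Section II).
2. We use them to find the exact set of achievable rates on a forest, under a cap $T$ on the mean lengths. All of it is reached with one common length (Section III).
3. We compute the worst-case fraction of the capacity region. Suppose that a collision lasts one slot and each successful transmission has overhead $\tau'$. Over all bipartite graphs of maximum degree $\Delta\ge2$, of any size, this fraction is exactly
$$
\frac{T-\tau'}{T-1+\dfrac{(\Delta+1)^{\Delta+1}}{2\Delta^{\Delta}}}.
$$
For longer collisions, a similar formula is exact over forests, and each bipartite graph meets it up to a graph-dependent $O(T^{-2})$ term (Section IV-A).
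4. We show that lengths of order $1/\epsilon$ no longer suffice if the probabilities are fixed, or if one conflict may be added to a bipartite graph (Sections IV-B and IV-C).

The usual way to handle collisions is to scale the attempt probabilities down and the lengths up, as in Liu et al. [5]. Step 3 requires the opposite: some links must attempt with probability close to one. The main difficulty is to show that every link still collides rarely, even in a very large network.

We note several related works. A probability control algorithm for the product-form model appears in the report [4]. For a complete conflict graph, the best attempt probability and the rate region were studied in [6], [7]. References [8]–[10] compute or approximate throughputs with collisions on general graphs. Without collisions, explicit parameters are known on trees [11], [12]. To our knowledge, no earlier work determines the efficiency under a length cap for the graph classes above.

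We borrow the product form and the concave parametrization from [1]. Applying the FKG inequality [13] after complementing one side of a bipartite graph is standard for the collision-free model [14]. Our observation is that it remains applicable with collisions. Tree formulas also bound log-supermodular models in [15], and deep regular trees are also extremal in Shearer's analysis of the local lemma [16].

## II. CSMA with collisions

### A. Model

We use the model of [1]. There are $K$ saturated links of unit capacity and no hidden nodes. The conflict graph $G$ has edge set $\mathcal E$, and we write $j\sim k$ if $j$ and $k$ conflict. We assume that $G$ has no isolated link.

A silent link $k$ that senses the medium idle starts a probe with probability $p_k\in(0,1)$. If a conflicting link starts in the same slot, the resulting collision lasts $\gamma$ slots. Otherwise the transmission succeeds. Its mean length is $T_k\ge\tau'$, of which $\tau'$ slots are overhead. The overhead includes the probe, so we assume $\tau'\ge\gamma\ge1$. Write $a_k:=p_k/(1-p_k)$.

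### B. Notation

We identify a set of links with its indicator vector. For a set $x$ of active links, let $G(x)$ be the induced subgraph. Its isolated vertices form the set $S(x)$ of successful links, and its other vertices form the set $Z(x)$ of colliding links. Let $h(x)$ be the number of its components with at least two links.

By Theorem 1 of [1], the stationary distribution of $x\in\{0,1\}^K$ and the service rates are
$$
\pi(x)=\frac1E\,\gamma^{h(x)}\prod_{k\in S(x)}T_k\prod_k a_k^{x_k},
\qquad
s_k=\frac{T_k-\tau'}{T_k}\,\pi(k\in S(x)),
\tag{1}
$$
where $E$ is the normalizing constant.

### C. Local inequalities for the service rates

Let $\beta(x)$ be the cycle rank of $G(x)$, that is, its number of edges minus $|x|$ plus $|S(x)|+h(x)$. Define an auxiliary distribution by $P(x)\propto\gamma^{-\beta(x)}\pi(x)$. Equivalently,
$$
P(x)\propto\prod_k(\gamma a_k)^{x_k}\prod_{\{k,j\}\in\mathcal E}\gamma^{-x_kx_j}\prod_k(T_k/\gamma)^{\mathbf 1\{k\in S(x)\}}.
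\tag{2}
$$
Note that **$P=\pi$ if $\gamma=1$ or if $G$ is a forest**.

Define the success rate, the attempt rate and the joint attempt rate of neighbors by
$$
b_k:=\frac{P(k\in S(x))}{T_k},\qquad
B_k:=b_k+\frac{P(k\in Z(x))}{\gamma},\qquad
c_{kj}:=\frac{P(x_k=x_j=1)}{\gamma}.
$$
Then $0<c_{kj}<B_k$. The *airtime* of link $k$ is
$$
m_k:=P(x_k=1)=(T_k-\gamma)b_k+\gamma B_k.
\tag{3}
$$
When $P=\pi$, we have $s_k=(T_k-\tau')b_k$.

**Lemma 1.** *If $G$ is bipartite, then for every link $k$ and every edge $\{k,j\}$,*
$$
b_k\ge B_k\prod_{i\sim k}\Big(1-\frac{c_{ki}}{B_k}\Big),
\tag{4}
$$
$$
c_{kj}\,(1-m_k-m_j+\gamma c_{kj})\le(B_k-c_{kj})(B_j-c_{kj}).
\tag{5}
$$
*If $G$ is a forest, both hold with equality.*

The proof is in Appendix A.

*Remark:* Inequality (4) says that an attempt succeeds at least as often as it would if the neighbors interfered independently. So a decoupling approximation in the spirit of [6] is exact on forests, and is conservative on bipartite graphs when $\gamma=1$.

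## III. Achievable rates under a length cap

### A. The scheduling problem

The capacity region $\bar{\mathcal C}$ is the convex hull of the independent sets (ISs) of $G$. Fix a cap $T>\tau'$.

**Definition 1.** Let $\Lambda(G,T)$ be the set of $\lambda\ge0$ such that $s_k\ge\lambda_k$ for all $k$, for some choice of $p_k\in(0,1)$ and $T_k\in[\tau',T]$. The *efficiency* is
$$
\rho(G,T):=\sup\{\rho:\ \rho\,\bar{\mathcal C}\subseteq\Lambda(G,T)\}.
$$

The parameters may depend on all of $G$ and $\lambda$. Upper bounds on $\rho(G,T)$ therefore apply to every method of selecting them.

### B. A region defined by local constraints

**Definition 2.** Given $\lambda\ge0$, put $\bar b_k:=\lambda_k/(T-\tau')$. A *certificate* for $\lambda$ consists of a number $\bar B_k$ for each link and a number $\bar c_{kj}$ for each edge, with $0<\bar c_{kj}<\min(\bar B_k,\bar B_j)$, such that
$$
\bar b_k\le\bar B_k\prod_{j\sim k}\Big(1-\frac{\bar c_{kj}}{\bar B_k}\Big),
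\tag{6}
$$
$$
\bar c_{kj}\,(1-\bar m_k-\bar m_j+\gamma\bar c_{kj})\ge(\bar B_k-\bar c_{kj})(\bar B_j-\bar c_{kj}).
\tag{7}
$$
Here $\bar m_k:=(T-\gamma)\bar b_k+\gamma\bar B_k$. Let $\mathcal R(G,T)$ be the set of $\lambda$ that have a certificate.

**Theorem 1.** *(i) If $G$ is a forest, then $\Lambda(G,T)=\mathcal R(G,T)$.*

*(ii) If $G$ is bipartite and $\gamma=1$, then $\Lambda(G,T)\supseteq\mathcal R(G,T)$.*

*In both cases, each $\lambda\in\mathcal R(G,T)$ is served by taking $T_k=T$ for all $k$, together with the unique attempt probabilities that give the airtimes $\bar m_k$.*

The proof is in Appendix B. Thus, on a forest, length control adds nothing to probability control once the cap is fixed.

*Remark:* The required vector $r_k=\log a_k$ maximizes the concave function $\sum_k\bar m_kr_k-\log E$. Its $k$-th partial derivative is $\bar m_k-m_k$, and link $k$ can measure its own airtime. This is the structure behind the distributed gradient algorithm of [1]. We study only the stationary rates here, and do not analyze the adaptation.

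## IV. Relationship between the length cap and the efficiency

### A. Bipartite conflict graphs

Fix $\Delta\ge2$ and define
$$
A:=\min_{0<\xi<1}\frac{1+(\gamma-1)\xi(2-\xi)}{2\xi(1-\xi)^\Delta},
\qquad
\rho^*:=\frac{T-\tau'}{T-\gamma+A}.
\tag{8}
$$
For $\gamma=1$, the minimum is at $\xi=1/(\Delta+1)$, and $A=(\Delta+1)^{\Delta+1}/(2\Delta^\Delta)$. In general,
$$
\frac{e\Delta}{2}+\gamma-1<A<\frac{e\Delta}{2}+e\gamma.
$$
The lower bound follows by bounding the two terms of the numerator separately, and the upper bound by taking $\xi=1/(\Delta+1)$. In particular, $A>\gamma$.

**Theorem 2.** *Let $G$ be bipartite with degrees at most $\Delta$.*

*(i) If $\gamma=1$ or $G$ is a forest, then $\rho^*\bar{\mathcal C}\subseteq\Lambda(G,T)$.*

*(ii) For any $\gamma$, we have $\rho(G,T)\ge\rho^*/(1+C/T^2)$, where $C$ depends only on $G$, $\Delta$ and $\gamma$.*

*Both guarantees are achieved with $T_k=T$ for all $k$.*

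The proof is in Appendix C. In part (i), link $k$ can compute its target airtime from $\lambda_k$ and the constants $\Delta,T,\gamma,\tau'$ alone.

The next theorem is the matching impossibility result. For $H\ge1$, let $G_H$ be the rooted tree of depth $H$ in which every link at distance less than $H$ from the root has $\Delta$ neighbors.

**Theorem 3.** *For every $\gamma$ and every $T>\tau'$,*
$$
\rho(G_H,T)\le\frac{T-\tau'}{T-\gamma+A\,(2A)^{-1/(H+1)}}.
$$

The proof is in Appendix D. Letting $H\to\infty$ gives our main result.

**Corollary 1.** *Consider conflict graphs with degrees at most $\Delta$.*

*(i) The infimum of $\rho(G,T)$ over forests is $\rho^*$. If $\gamma=1$, the infimum over all bipartite graphs is also $\rho^*$. On these classes, the smallest cap that guarantees efficiency $1-\epsilon$ is exactly*
$$
T=\tau'+(A+\tau'-\gamma)\,\frac{1-\epsilon}{\epsilon}.
\tag{9}
$$

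*(ii) For every $\gamma$,*
$$
\sup_{G\ \mathrm{bipartite}}\ \limsup_{T\to\infty}\ T\,(1-\rho(G,T))=A+\tau'-\gamma.
$$

*Remark:* If the links can use a backoff slot as long as the probe, then $\gamma=1$ in the new time unit. With this change, a cap of $O((\gamma\Delta+\tau')/\epsilon)$ original slots suffices on bipartite graphs of any size.

### B. Fixed attempt probabilities

For comparison, we record the cost of keeping the probabilities fixed. The calculation parallels the collision-free tree formula [11], [12].

**Proposition 1.** *Let $G$ be a star with center $1$ and $\Delta$ leaves. If $s_k\ge(1-\epsilon)/2$ for all $k$, then*
$$
T_1\ge\frac{1-p_1}{p_1}\cdot\frac{1-\epsilon}{1+\epsilon}\Big(\frac{1+\epsilon}{2\epsilon}\Big)^{\Delta}.
\tag{10}
$$

*Proof.* Let $v:=\pi(x_1=0)\le(1+\epsilon)/2$. Given $x_1=0$, the leaves are independent, and each is active with probability at least $(1-\epsilon)/(2v)$. Hence
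$$
\pi(\mathbf 0)\le\frac{1+\epsilon}{2}\Big(\frac{2\epsilon}{1+\epsilon}\Big)^\Delta.
$$
By (1), $a_1T_1\pi(\mathbf 0)=\pi(1\in S(x))\ge(1-\epsilon)/2$, and (10) follows. ∎

So length control with fixed probabilities needs $\Omega(\epsilon^{-\Delta})$ slots. Conversely, meeting the cap (9) on this star forces $1-p_1=O(\epsilon^{\Delta-1})$.

### C. Effect of odd cycles

**Theorem 4.** *Suppose that $(1-\epsilon)\bar{\mathcal C}\subseteq\Lambda(G,T)$. The following hold for every $\gamma$.*

*(i) If $G$ is a cycle of odd length $K\ge5$ and $\epsilon\le1/(24K)$, then*
$$
T\ge(6K\epsilon)^{-(3K-7)/(2K-4)}.
$$

*(ii) For each $d\ge1$ there is a planar graph with $K=5d+2$ links and degrees at most three, which becomes bipartite when one edge is deleted. If $G$ is this graph and $\epsilon\le1/(4K^2)$, then*
$$
T\ge(K^2\epsilon)^{-(K+3)/10}.
$$

The proof is in Appendix E.

**Corollary 2.** *A triangle-free graph is bipartite if and only if every induced subgraph $G'$ without isolated links satisfies $1-\rho(G',T)=O(1/T)$.*

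*Proof.* One direction is Theorem 2(ii). For the other, a shortest odd cycle is induced and has length at least five. The exponent in Theorem 4(i) is then at least $4/3$. ∎

## V. Numerical results

We evaluate the bounds for $\Delta=4$ with the values $\gamma=5$, $\tau'=10$ and $p_k=1/16$ used in the simulations of [1]. The first row is (9), rounded up. The second is (10), rounded down. Lengths are in slots.

| Load $1-\epsilon$ | 0.8 | 0.9 | 0.95 | 0.99 |
|---|---|---|---|---|
| Tuned $p_k$: sufficient on every forest with degrees at most 4 | 83 | 174 | 357 | 1814 |
| $p_k=1/16$: necessary on the star with 4 leaves | 810 | $1.1\times10^4$ | $1.6\times10^5$ | $9.5\times10^7$ |

The mean time between successful transmissions of link $k$ is $(T_k-\tau')/s_k$, so the mean access delay of the center improves by a comparable factor. We make no such claim for its variance. A link with $p_k$ near one tends to send many packets in a row, and its neighbors may still face long waits.

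## VI. Conclusion

We have studied how short the transmissions in the model of [1] can be when the attempt probabilities are also tuned. The exact worst-case answer is (9) on forests, and on all bipartite graphs when collisions last one slot. It is linear in the degree and in $1/\epsilon$, and it does not depend on the network size. Lengths of order $1/\epsilon$ can fail with fixed probabilities, or after a single conflict is added.

For $\gamma>1$ and bipartite graphs with cycles, our guarantee has a graph-dependent second-order term. We do not know whether it can be removed.

## Appendix: Proofs of theorems

### A. Proof of Lemma 1

We use the FKG inequality [13]. Suppose that $\nu>0$ on $\{0,1\}^n$ is log-supermodular, meaning that $\nu(\phi\vee\phi')\nu(\phi\wedge\phi')\ge\nu(\phi)\nu(\phi')$. Then any two increasing functions are nonnegatively correlated under the normalized $\nu$.

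Put $\phi_k=x_k$ on the first side of $G$ and $\phi_k=1-x_k$ on the second. Each factor of (2) is log-supermodular in $\phi$:

- The factor $(\gamma a_k)^{x_k}$ depends on one coordinate.
- For an edge with $k$ on the first side, $-x_kx_j=\phi_k\phi_j-\phi_k$ is supermodular, and $\gamma\ge1$.
- The indicator of $k\in S(x)$ is $\prod_i\phi_i$ or $\prod_i(1-\phi_i)$, where $i$ ranges over $k$ and its neighbors. Both are supermodular, and $T_k/\gamma\ge1$.

Log-supermodularity therefore persists when we delete factors or fix a coordinate.

*Proof of (4).* Restrict $P$ to $\{x_k=1\}$ and divide it by $\gamma(T_k/\gamma)^{\mathbf 1\{k\in S(x)\}}$. The resulting measure has total mass $B_k$. It gives mass $c_{ki}$ to $\{x_i=1\}$ for each $i\sim k$, and mass $b_k$ to the event that all these neighbors are silent. The neighbors lie on one side, so the events $\{x_i=0\}$ are all increasing or all decreasing in $\phi$. Repeated use of FKG gives (4).

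On a forest, no remaining factor involves two different components of $G-k$. The events are then independent, and equality holds.

*Proof of (5).* Divide $P$ by the three factors $\gamma^{-x_kx_j}$, $(T_k/\gamma)^{\mathbf 1\{k\in S(x)\}}$ and $(T_j/\gamma)^{\mathbf 1\{j\in S(x)\}}$. The resulting masses of the four values of $(x_k,x_j)$ are
$$
\nu_{11}=\gamma^2c_{kj},\qquad \nu_{10}=\gamma(B_k-c_{kj}),\qquad \nu_{01}=\gamma(B_j-c_{kj}),
$$
$$
\nu_{00}=1-m_k-m_j+\gamma c_{kj}.
$$
Since $k$ and $j$ lie on opposite sides, FKG gives $\nu_{11}\nu_{00}\le\nu_{10}\nu_{01}$, which is (5).

On a forest, no remaining factor involves two different components of the graph with this edge deleted. So equality holds. ∎

### B. Proof of Theorem 1

For fixed lengths, (2) is an exponential family with parameters $\log a_k$, statistic $x$ and full support $\{0,1\}^K$. The map from the parameters to the means $m$ is therefore a bijection from $\mathbb R^K$ onto $(0,1)^K$ [17, Prop. 3.2 and Thm. 3.3]. Its Jacobian is a positive definite covariance matrix, so its inverse is continuous. We may thus specify $P$ by its airtimes.

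#### 1) Sufficiency

**Lemma 2.** *Let $G$ be bipartite and $\gamma$ arbitrary, and fix a certificate. Then $\bar m\in(0,1)^K$. If $T_k=T$ and $m_k=\bar m_k$ for all $k$, then $b_k\ge\bar b_k$ for all $k$.*

*Proof.* Clearly $\bar m_k>0$. For any $j\sim k$, (7) gives $\bar m_k<1-(\bar m_j-\gamma\bar c_{kj})<1$.

For $\theta\in(0,1]$, consider the distribution with lengths $T$ and airtimes $\theta\bar m$. We first note that
$$
c\le\bar c\ \text{ on all edges}\quad\Longrightarrow\quad B\le\bar B\ \text{ on all links}.
\tag{11}
$$
Indeed, if $c\le\bar c$ and $B_k>\bar B_k$, then (4) and (6) give $b_k\ge\bar b_k$. By (3), this implies $m_k>\bar m_k$, a contradiction.

For small $\theta$ we have $c<\bar c$ on all edges, because $c_{kj}\le\theta\bar m_k$. Suppose that the largest ratio $c_{kj}/\bar c_{kj}$ equals one at some $\theta$, and take an edge that attains it. Write $\bar c=\bar c_{kj}$. By (5), (11) and (7),
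$$
\begin{aligned}
\bar c\,(1-\theta\bar m_k-\theta\bar m_j+\gamma\bar c)
&\le(B_k-\bar c)(B_j-\bar c)\\
&\le(\bar B_k-\bar c)(\bar B_j-\bar c)\\
&\le\bar c\,(1-\bar m_k-\bar m_j+\gamma\bar c).
\end{aligned}
$$
This forces $\theta=1$. By continuity, the hypothesis of (11) holds throughout $(0,1]$. At $\theta=1$ we obtain
$$
(T-\gamma)b_k=\bar m_k-\gamma B_k\ge\bar m_k-\gamma\bar B_k=(T-\gamma)\bar b_k.\qquad∎
$$

When $P=\pi$, the lemma gives $s_k=(T-\tau')b_k\ge\lambda_k$. This proves $\mathcal R(G,T)\subseteq\Lambda(G,T)$ in both parts.

#### 2) Necessity on a forest

Suppose that some parameters with $T_k\le T$ give $s\ge\lambda$. Take $\bar B=B$ and $\bar c=c$. Since $\lambda_k\le(T-\tau')b_k$, we have $\bar b_k\le b_k$. So equality in (4) gives (6). Also,
$$
(T-\gamma)\bar b_k=\lambda_k+(\tau'-\gamma)\bar b_k\le s_k+(\tau'-\gamma)b_k=(T_k-\gamma)b_k.
$$
Hence $\bar m_k\le m_k$, and equality in (5) gives (7). ∎

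### C. Proof of Theorem 2

#### 1) Some definitions

Substituting $\xi=\omega/(1+\omega)$ in (8) gives
$$
A=\min_{\omega>0}\ (1+\omega)^{\Delta-1}\,\frac{1+2\gamma\omega+\gamma\omega^2}{2\omega}.
\tag{12}
$$
Fix a minimizer $\omega$. The first factor has positive derivative, and the second has nonnegative derivative on $[\gamma^{-1/2},\infty)$. Therefore $\gamma\omega^2<1$.

Put $D:=A/(T-\gamma+A)$. Since $T-\gamma+A\le TA$, we have $D\ge1/T$. For $y>0$, define
$$
y^*:=\omega^2/y,\qquad Q(y):=1+\gamma(y+y^*+\omega^2),
$$
$$
\hat B(y):=\frac{D(y+\omega^2)}{Q(y)},\qquad
\hat c(y):=\frac{D\omega^2}{Q(y)},
$$
$$
\hat b(y):=\hat B(y)\Big(1-\frac{\hat c(y)}{\hat B(y)}\Big)^{\Delta}=\frac{Dy(1+y^*)^{1-\Delta}}{Q(y)}.
$$
Note that $Q(y^*)=Q(y)$. Also,
$$
\frac{D}{\hat B(y)}=\gamma+\frac{1+\gamma y^*}{y+\omega^2},\qquad 1-\frac{\hat c(y)}{\hat B(y)}=\frac{y}{y+\omega^2}.
$$
So $\hat B$ and $\hat b$ are continuous and increase strictly from $0$ to $D/\gamma$.

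We claim that
$$
\hat b(y)+\hat b(y^*)\ge2\hat b(\omega)=D/A.
\tag{13}
$$
Let $t:=y+y^*\ge2\omega$. The function $z\mapsto(1+z)^{1-\Delta}$ is convex and decreasing, so
$$
y(1+y^*)^{1-\Delta}+y^*(1+y)^{1-\Delta}\ge t\,(1+2\omega^2/t)^{1-\Delta}\ge t\,(1+\omega)^{1-\Delta}.
$$
Moreover, $t/(1+\gamma\omega^2+\gamma t)$ increases with $t$. This proves the inequality in (13), and the equality is (12).

#### 2) Part (i): Construction of a certificate

Let $\lambda\in\rho^*\bar{\mathcal C}$. On each edge $\lambda_k+\lambda_j\le\rho^*$, so
$$
\bar b_k+\bar b_j\le D/A,\qquad 1-(T-\gamma)(\bar b_k+\bar b_j)\ge D.
\tag{14}
$$
Since $A>\gamma$, there is a unique $y_+>\omega$ with $\hat b(y_+)=D/A$. It depends only on $\Delta$ and $\gamma$. Let $y_k$ be the smallest $y\ge y_+^*$ with $\hat b(y)\ge\bar b_k$. By (14), $y_k\le y_+$.

On every edge we have $y_j\le y_k^*$. If $y_k=y_+^*$, this is just $y_j\le y_+$. Otherwise $\hat b(y_k)=\bar b_k$, and (13) and (14) give $\hat b(y_k^*)\ge\bar b_j$. Since $y_k^*\ge y_+^*$, the minimality of $y_j$ gives the claim.

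Now set
$$
\bar B_k:=\hat B(y_k),\qquad\bar c_{kj}:=\min\{\hat c(y_k),\hat c(y_j)\}.
$$
Then $0<\bar c_{kj}<\min(\bar B_k,\bar B_j)$. Link $k$ has at most $\Delta$ neighbors, so the right side of (6) is at least $\hat b(y_k)\ge\bar b_k$.

To check (7), label the edge so that $\bar c_{kj}=\hat c(y)$ with $y=y_k$. Using $\bar B_j\le\hat B(y^*)$ and (14),
$$
1-\bar m_k-\bar m_j\ge D-\gamma\big(\hat B(y)+\hat B(y^*)\big)=\frac{D(1-\gamma\omega^2)}{Q(y)}.
\tag{15}
$$
The left side of (7) is therefore at least $D^2\omega^2/Q(y)^2$. The right side is at most
$$
\big(\hat B(y)-\hat c(y)\big)\big(\hat B(y^*)-\hat c(y)\big)=\frac{D^2yy^*}{Q(y)^2}=\frac{D^2\omega^2}{Q(y)^2}.
$$
Thus $\rho^*\bar{\mathcal C}\subseteq\mathcal R(G,T)$ for every $\gamma$. Part (i) follows from Theorem 1.

#### 3) Part (ii): Collisions that contain a cycle

Take $T_k=T$, and choose the attempt probabilities so that $P$ has the airtimes $\bar m$ of the certificate above. Put $M:=\sum_xP(x)\gamma^{\beta(x)}$. Then
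$$
\pi(x)=P(x)\gamma^{\beta(x)}/M\ge P(x)/M,
$$
so Lemma 2 gives $s_k\ge\lambda_k/M$.

Since $Q(y)\le Q(y_+)$ on $[y_+^*,y_+]$, (15) gives $1-\bar m_k-\bar m_j\ge\delta/T$, where $\delta:=(1-\gamma\omega^2)/Q(y_+)\in(0,1)$. It remains to prove the following.

**Lemma 3.** *Let $G$ be bipartite and $\delta\in(0,1)$. Suppose that $T_k=T$ for all $k$, and $m_k+m_j\le1-\delta/T$ on every edge. Then $M\le1+C/T^2$, where $C$ depends only on $G$, $\gamma$ and $\delta$.*

*Proof.* Call an edge *idle* in a state if both its ends are silent. For an edge $f$, let $u_f$ be the largest value of $P(\sigma)$ over ISs $\sigma$ in which $f$ is idle. Put
$$
u:=\min_fu_f,\qquad\eta:=\delta/2^{K+1},\qquad C_1:=(\gamma/\eta)^K.
$$

*Step 1.* We show that, for any attempt probabilities with $u\ge\eta/T$:

(a) if $x$ has a collision and $f$ is idle in $x$, then $P(x)\le C_1u_f/T$;

(b) if $G(x)$ contains a cycle, then $P(x)\le C_1/T^2$.

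Let $F$ be the edge set of $G(x)$, and let $z:=|Z(x)|$. Choose an IS $\sigma^1$ that attains $\max_{f\in F}u_f$. While some $f\in F$ is idle in none of the chosen ISs, add an IS that attains $u_f$. This produces $\sigma^1,\dots,\sigma^n$, each of probability at least $\eta/T$.

Consider the space
$$
W:=\{(\psi_k+\psi_j)_{\{k,j\}\in F}:\ \psi\in\mathbb R^{Z(x)}\}.
$$
Each collision component is connected and bipartite, so $\dim W=z-h(x)$. The indicator of the edges of $F$ that are idle in $\sigma^i$ belongs to $W$, as one sees by taking $\psi_k=\frac12-\sigma^i_k$. Each of these indicators covers a new edge, so they are linearly independent. Hence $n\le\dim W\le z-1$.

Let $w:=x+\sum_i\sigma^i$. Every edge of $F$ is idle in some $\sigma^i$, so $w_k+w_j\le n+1$ on every edge of $G$. For $i=1,\dots,n+1$, let $\hat\sigma^i$ consist of the first-side links with $i\le w_k$ and the second-side links with $i>n+1-w_j$. These are ISs, and their sum is $w$. Any edge with $w_k+w_j\le n$ is idle in one of them.

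By (2), $P(x)$ is proportional to $\gamma^{z-|F|}T^{-z}\prod_k(a_kT)^{x_k}$. For an IS, only the last product is present. Therefore
$$
P(x)\prod_{i=1}^nP(\sigma^i)\le\gamma^KT^{-z}\prod_{i=1}^{n+1}P(\hat\sigma^i).
\tag{16}
$$

In case (a), $w_k+w_j\le n$ on $f$, so one factor on the right is at most $u_f$. Since $n\le z-1$, (a) follows.

In case (b), the bound follows directly from (16) if $n\le z-2$. Suppose instead that $n=z-1$. The indicators then form a basis of $W$, and $|F|>n$ because $F$ contains a cycle.

If the supports of the indicators were disjoint, two distinct edges would lie in the same support. Every vector of $W$ would then agree on these two edges. This fails when $\psi$ is the indicator of a link that belongs to only one of them.

So some $f\in F$ is idle in two of the $\sigma^i$, and $w_k+w_j\le n$ on $f$. One factor on the right of (16) is then at most $u_f\le P(\sigma^1)$. Cancelling it gives
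$$
P(x)\le\gamma^KT^{-z}(T/\eta)^{n-1}\le C_1/T^2.
$$

*Step 2.* Let $T\ge C_1$. We show that $u>\eta/T$. Consider the airtimes $\theta m$ for $\theta\in(0,1]$. The quantity $u$ is continuous in $\theta$, and $u\ge P(\mathbf 0)\to1$ as $\theta\to0$.

Suppose that $u=u_f=\eta/T$ at some $\theta$, where $f=\{k,j\}$. By (a) and the definition of $u_f$, every state in which $f$ is idle has probability at most $u_f$. Hence
$$
\frac{\delta}{T}\le1-\theta m_k-\theta m_j\le P(f\text{ is idle})\le\frac{2^K\eta}{T}=\frac{\delta}{2T},
$$
a contradiction. So $u>\eta/T$ at $\theta=1$.

Now (b) gives $M\le1+2^K\gamma^{|\mathcal E|}C_1/T^2$ for $T\ge C_1$. For $T<C_1$, use $M\le\gamma^{|\mathcal E|}$ and enlarge the constant. ∎

### D. Proof of Theorem 3

A tree is bipartite, so $\frac12\mathbf 1\in\bar{\mathcal C}$. Suppose that $\frac\rho2\mathbf 1\in\Lambda(G_H,T)$ with $\rho>0$, and take a certificate from Theorem 1(i). Put
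$$
\bar b:=\frac{\rho}{2(T-\tau')},\qquad D':=1-2(T-\gamma)\bar b.
$$
The right side of (7) is positive, so $D'>\gamma(\bar B_k+\bar B_j-\bar c_{kj})$. Together with (6), this gives
$$
\bar b\le\bar B_k<D'\quad\text{for all }k.
\tag{17}
$$
Define $\kappa:=2A\bar b/D'$.

Let $k$ have $\Delta$ neighbors. Choose the neighbor $j$ with the smallest $\bar c_{kj}$, and put $\xi:=\bar c_{kj}/\bar B_k\in(0,1)$. By (6),
$$
\bar b\le\bar B_k(1-\xi)^\Delta.
$$
Expanding (7) and dividing by $\bar B_k$ gives
$$
\begin{aligned}
\xi D'&\ge\bar B_j+(\gamma-1)\xi\big(\bar B_j+(1-\xi)\bar B_k\big)\\
&\ge\min(\bar B_k,\bar B_j)\,\big[1+(\gamma-1)\xi(2-\xi)\big].
\end{aligned}
$$
Combining these two inequalities with the definition (8) of $A$, we obtain
$$
\kappa\min(\bar B_k,\bar B_j)\le\bar B_k.
$$

If $\kappa>1$, every link with $\Delta$ neighbors therefore has a neighbor with $\bar B_j\le\bar B_k/\kappa$. Starting at the root, we can take $H$ such steps. Then (17) gives $\bar b\le\kappa^{-H}D'$, that is, $\kappa^{H+1}\le2A$. This last inequality also holds if $\kappa\le1$. Thus
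$$
2\bar b\,A(2A)^{-1/(H+1)}\le D'=1-2(T-\gamma)\bar b.
$$
Solving for $\rho=2\bar b(T-\tau')$ completes the proof. ∎

### E. Proof of Theorem 4

**Lemma 4.** *Let $\sigma^1,\sigma^2,\sigma^3$ be maximal ISs, each containing a link that belongs to neither of the others. Assume the following.*

- *For some nonnegative integer vector $w$, the maximum $\alpha$ of $w\cdot\sigma$ over ISs is attained exactly at these three sets.*
- *There are a state $x$ with a collision and ISs $y^1,\dots,y^{n-1}\notin\{\sigma^1,\sigma^2,\sigma^3\}$ such that $x+\sum_iy^i$ is a sum of $n$ terms from $\{\sigma^1,\sigma^2,\sigma^3\}$.*

*If $\epsilon\le1/(16\alpha)$ and $\lambda:=(1-\epsilon)(\sigma^1+\sigma^2+\sigma^3)/3\in\Lambda(G,T)$, then*
$$
T\ge(4\alpha\epsilon)^{-n/|Z(x)|}.
$$

*Proof.* Fix parameters that serve $\lambda$, and let $X$ have distribution $\pi$. Since $\pi(k\in S(X))\ge\lambda_k$, the nonnegative integer $\alpha-w\cdot S(X)$ has mean at most $\alpha\epsilon$. If $S(X)$ is a maximal IS, then $X=S(X)$. So the states other than $\sigma^1,\sigma^2,\sigma^3$ have total probability at most $\alpha\epsilon$.

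Considering the link that belongs only to $\sigma^i$, we get $\pi(\sigma^i)\ge(1-\epsilon)/3-\alpha\epsilon\ge1/4$.

Rewrite (1) as
$$
\pi(x)=\frac1E\,\gamma^{h(x)}\prod_{k\in Z(x)}T_k^{-1}\prod_k(a_kT_k)^{x_k}.
$$
The two collections of $n$ states have the same sum, so the factors $E$ and $a_kT_k$ cancel when we compare their probabilities. Hence
$$
(\alpha\epsilon)^n\ge\pi(x)\prod_{i=1}^{n-1}\pi(y^i)\ge T^{-|Z(x)|}\,4^{-n}.\qquad∎
$$

#### 1) Part (i): Odd cycles

Let $K=2d+1$ with $d\ge2$, and number the links around the cycle. Put $I:=\{1,3,\dots,K-2\}$ and $J:=\{2,4,\dots,K-3\}$. Take
$$
\sigma^1=I,\qquad\sigma^2=J\cup\{K-1\},\qquad\sigma^3=J\cup\{K\}.
$$
These are maximum ISs. The links $1$, $K-1$ and $K$ each belong to just one of them.

Obtain $w\cdot\sigma\le\alpha$ by adding $|\sigma|\le d$ to the $K-3$ edge constraints of the path $1,\dots,K-2$. Then $\alpha=3d-2$. Equality forces $\sigma$ to alternate along the path and to have $d$ links, so it holds exactly at the three sets.

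Take $x=I\cup J$, so that $|Z(x)|=2d-1$. For the $y^i$, take the other $2d-2$ maximum ISs and $d-1$ copies of $J$. The $K$ maximum ISs sum to $d\mathbf 1$, so
$$
x+\sum_iy^i=d\,\sigma^1+(d-1)(\sigma^2+\sigma^3).
$$
Lemma 4 applies with $n=3d-2$. Since $4\alpha\le6K$ and $(3d-2)/(2d-1)=(3K-7)/(2K-4)$, part (i) follows.

#### 2) Part (ii): One additional conflict

Take two paths
$$
u_0,u_1',u_1,\dots,u_d',u_d\qquad\text{and}\qquad v_0,v_1',v_1,\dots,v_d',v_d.
$$
For $i=1,\dots,d$, add a link $t_i$ adjacent to $u_i$ and $v_i$. Let $U,U',V,V',R$ be the sets of the $u_i,u_i',v_i,v_i',t_i$, respectively. This graph is bipartite, with $U\cup V$ as one side.

Now add the edge $\{u_0,v_0\}$. The result is a subdivided ladder, so it is planar with degrees at most three. It has $5d+2$ links. Take
$$
\sigma^1=U\cup V',\qquad\sigma^2=U'\cup V,\qquad\sigma^3=U'\cup V'\cup R.
$$
These are maximal ISs. The links $u_0$, $v_0$ and $t_1$ each belong to just one of them.

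The cycle through $\{u_0,v_0\}$ and $t_i$ has $4i+3$ links, of which an IS contains at most $2i+1$. Add these $d$ constraints to the $4d$ edge constraints of the two paths. This gives $w\cdot\sigma\le\alpha$ with $\alpha=d^2+6d$.

Equality forces both paths to alternate. The choice $U\cup V$ is not independent. The choices $U\cup V'$ and $U'\cup V$ block all of $R$, while the choice $U'\cup V'$ requires all of $R$. So equality holds exactly at the three sets.

Take $x=U\cup V$. Its only collision is $Z(x)=\{u_0,v_0\}$. With $y^i=\sigma^3\setminus\{t_i\}$ for $i=1,\dots,d$, we have
$$
x+\sum_{i=1}^dy^i=\sigma^1+\sigma^2+(d-1)\sigma^3.
$$
Lemma 4 applies with $n=d+1$. Since $4\alpha\le K^2$ and $(d+1)/2=(K+3)/10$, part (ii) follows. ∎

## References

[1] L. Jiang and J. Walrand, "Approaching throughput-optimality in distributed CSMA scheduling algorithms with collisions," *IEEE/ACM Trans. Networking*, vol. 19, 2011. arXiv:1011.3594.

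[2] L. Tassiulas and A. Ephremides, "Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks," *IEEE Trans. Automatic Control*, vol. 37, 1992.

[3] L. Jiang and J. Walrand, "A distributed CSMA algorithm for throughput and utility maximization in wireless networks," *IEEE/ACM Trans. Networking*, vol. 18, 2010.

[4] L. Jiang and J. Walrand, "A novel approach to model and control the throughput of CSMA/CA wireless networks," Tech. Rep. UCB/EECS-2009-8, 2009.

[5] J. Liu, Y. Yi, A. Proutière, M. Chiang and H. V. Poor, "Convergence and tradeoff of utility-optimal CSMA," arXiv:0902.1996, 2009.

[6] G. Bianchi, "Performance analysis of the IEEE 802.11 distributed coordination function," *IEEE J. Selected Areas in Communications*, vol. 18, 2000.

[7] V. G. Subramanian and D. J. Leith, "On the rate region of CSMA/CA WLANs," *IEEE Trans. Information Theory*, vol. 59, 2013.

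[8] C. H. Kai and S. C. Liew, "Throughput computation in CSMA wireless networks with collision effects," arXiv:1107.1633, 2011.

[9] F. Dehghan Tarzjani and B. Krishnamachari, "Computing the saturation throughput for heterogeneous p-CSMA in a general wireless network," arXiv:2503.09869, 2025.

[10] X. Sun, W. Lin and R. Zhou, "Throughput characterization of wireless CSMA networks with arbitrary sensing and interference topologies," arXiv:2604.12400, 2026.

[11] S.-Y. Yun, J. Shin and Y. Yi, "CSMA using the Bethe approximation: Scheduling and utility maximization," arXiv:1306.1076, 2013.

[12] B. Van Houdt, "Explicit back-off rates for achieving target throughputs in CSMA/CA networks," arXiv:1602.08290, 2016.

[13] C. M. Fortuin, P. W. Kasteleyn and J. Ginibre, "Correlation inequalities on some partially ordered sets," *Communications in Mathematical Physics*, vol. 22, 1971.

[14] J. van den Berg and J. E. Steif, "Percolation and the hard-core lattice gas model," *Stochastic Processes and their Applications*, vol. 49, 1994.

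[15] N. Ruozzi, "The Bethe partition function of log-supermodular graphical models," in *Advances in Neural Information Processing Systems*, 2012.

[16] J. B. Shearer, "On a problem of Spencer," *Combinatorica*, vol. 5, 1985.

[17] M. J. Wainwright and M. I. Jordan, "Graphical models, exponential families, and variational inference," *Foundations and Trends in Machine Learning*, vol. 1, 2008.
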